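# BRACE: One Offline Learner That Matches Every Safe Improvement of a Baseline Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether there is a best way to improve a baseline policy from offline data without degrading it. For finite-horizon tabular MDPs, we show that there is. Our algorithm, Backward Relative Pessimism with Accumulated Certificates (BRACE), does not degrade the baseline, with high probability. On every MDP, with no coverage assumption, it also obtains a $1-\epsilon$ fraction of the true improvement of every safe competitor, including one designed for that MDP. The comparison gives BRACE polynomially more data and measures the competitor's safety over a wider reward range. We prove that both overheads are necessary, and that our reward range is optimal in the number of states and in $\epsilon$. In the large-sample limit neither overhead is needed: we determine the largest safe improvement exactly and attain it in polynomial time.

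## 1 Introduction

Offline reinforcement learning (RL) is often applied to a system that already runs a baseline policy. A learner should then avoid doing worse than the baseline and, subject to that, gain as much as possible.

The first requirement is well understood. It can be met, exactly or approximately, by testing a candidate (Thomas et al., 2015) or by deviating only where data are plentiful (Laroche et al., 2019; Sharma et al., 2025). It can also be met by maximizing the worst-case gain over the baseline, a principle called robust baseline regret (Petrik et al., 2016) or relative pessimism (Cheng et al., 2022). ARMOR (Xie et al., 2022; Bhardwaj et al., 2023) applies this principle to a version space of models and is safe for any baseline. Its performance bound requires the data to cover both the baseline and the comparator.

Much less is known about the second requirement. Xie et al. (2022) asked whether iterating ARMOR leads to the best policy that can be learned offline. They showed that it does not: the iteration has many fixed points, which serve incomparable goals. Xiao et al. (2021) showed that, even with two arms, no algorithm matches the regret of all minimax-optimal algorithms on every instance. Positive results have concerned minimax risk over restricted classes (Yin and Wang, 2021; Li et al., 2022) or the value of a worst-case game (Liu et al., 2026).

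In this work, we show that **a best learner exists once the competitors must also be safe.** We measure each learner by its gain in the true MDP, which can be large even when every policy has worst-case gain at most zero. BRACE solves one relative-pessimism game per state, backward in time. It is safe, and it nearly matches the true gain of every safe competitor. Its data overhead does not depend on the MDP's parameters, the baseline, the coverage or the sample size.

To our knowledge, this is the first guarantee in offline RL that holds against all safe learners, instance by instance. Two ingredients have precedents. Petrik et al. (2016) observed that uncertainty shared with the baseline cancels. Rigter et al. (2021) used dynamic programming over multi-step options for minimax regret. Our main technical step is to show that safety itself forces a competitor's gain to be estimable to small *relative* error, once trajectories are cut at transitions that the data are unlikely to contain.

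Finally, we prove lower bounds for both overheads and give an exact formula for the best asymptotically safe improvement. We also show that ordinary relative pessimism can miss almost all of it.

## 2 Preliminaries

**Markov Decision Process.** There are $S$ states, in nonempty layers $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_H$, and $A$ actions. A model $M$ assigns to each pair $z=(s,a)$ with $s\in\mathcal S_h$ a mean reward $R_M(z)$ and a law $P_M(\cdot|z)$ on $\mathcal S_{h+1}\cup\{\bot\}$. Here $\bot$ ends the episode and has value zero, and $\mathcal S_{H+1}=\emptyset$. An *edge* $e=(z,o)$ is a pair together with an outcome. There are at most $d=S^2A$ edges. We write $\mathcal M[L]$ for the class of all models with $|R_M|\le L$.

Policies may randomize and may depend on past states and actions. Let $\Pi_s$ be the set of policies started at $s$, let $V_M^\pi(s)$ be the expected total reward, and let $J_M(\pi)=V^\pi_M(s_1)$. We are given a Markov baseline $\pi_{\rm ref}$. The *improvement* of $\pi$ is
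$$\Delta_M(\pi)=J_M(\pi)-J_M(\pi_{\rm ref}).$$

**Offline RL.** A sample is a trajectory fragment. A fixed logging rule chooses a starting state, the actions and when to stop, using past states and actions and its own randomness. It records $(s,a,r,s')$ for every step it takes, with $r\sim\mathcal N(R_M(s,a),1)$ drawn independently. Samples are i.i.d. This includes both i.i.d. transitions and complete episodes.

Let $\mu(z)$ be the probability that a sample from the true model $M^\star$ contains $z$. We make no assumption on $\mu$. We write $N_z$ and $N_e$ for counts and $\hat R(z)$ for the empirical mean reward, which is zero if $N_z=0$.

**Assumption 1 (Realizability).** $M^\star\in\mathcal M[1]$.

## 3 Backward Relative Pessimism with Accumulated Certificates (BRACE)

This section presents the algorithm and its guarantees. Proofs are in Appendix A.

> **Algorithm 1: BRACE**
>
> **Input:** $N$ samples, a coefficient $\alpha$, the baseline $\pi_{\rm ref}$.
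>
> 1. Let $\mathcal M_\alpha$ consist of the models $M\in\mathcal M[1]$ such that, for all edges $e=(z,o)$,
> $$\Big(\sqrt{N_e}-\sqrt{N_zP_M(o|z)}\Big)^2\le\alpha,\qquad N_z\big(R_M(z)-\hat R(z)\big)^2\le2\alpha .$$
> If $\mathcal M_\alpha$ is empty, output $\pi_{\rm ref}$.
> 2. Set $B_M(\bot)=0$. For $h=H,\dots,1$ and $s\in\mathcal S_h$, compute
> $$\psi_M(s)=\sum_a\pi_{\rm ref}(a|s)\Big[R_M(s,a)+\sum_oP_M(o|s,a)B_M(o)\Big],$$
> $$g(s)=\max_{\pi\in\Pi_s}\min_{M\in\mathcal M_\alpha}\big[V_M^\pi(s)-\psi_M(s)\big],\qquad B_M(s)=\psi_M(s)+g(s).\tag{1}$$
> Let $\hat\pi_s$ be any maximizer.
> 3. Output $\hat\pi=\hat\pi_{s_1}$.

The number $g(s)$ is a gain certified at $s$ for all plausible models. The function $B_M$ is the value of the baseline when it is paid $g(s)$ on each visit to $s$. Earlier decisions must therefore preserve later certified gains, even if the probability of reaching them is unknown.

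To compare BRACE with arbitrary learners, we quantify how unsafe a learner is.

**Definition 1 (Degradation).** For a learner with $n$ samples and output $\pi^\dagger$, the degradation at range $L$ is
$$\eta_L=\sup_{M\in\mathcal M[L]}\mathbb E_M\big[\max\{0,-\Delta_M(\pi^\dagger)\}\big].$$

For example, a learner that falls below the baseline with probability at most $\delta'$ on each model of $\mathcal M[L]$ has $\eta_L\le 2HL\delta'$.

**Theorem 1 (Instance optimality).** *There is an absolute constant $c$ such that the following holds under Assumption 1. For $\epsilon,\delta\in(0,1)$, let*
$$L=\frac{4cH^{5/2}\sqrt S}{\epsilon},\qquad K=24\,(cS^2AL)^{10},\qquad \alpha\ge\log(5d/\delta).$$
*Take any learner that uses $n$ samples and satisfies $\Delta_{M^\star}(\pi^\dagger)\ge\Delta^\dagger\ge0$ with probability at least $1/2$. Then BRACE with $N\ge K\alpha n$ samples satisfies, with probability at least $1-\delta$,*
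$$\Delta_{M^\star}(\hat\pi)\ \ge\ (1-\epsilon)\,\Delta^\dagger-\epsilon\,\eta_L,\tag{2}$$
*where $\eta_L$ is the competitor's degradation.*

The competitor may be designed with knowledge of $M^\star$ and of the logging rule. BRACE is given neither, and it does not use $n$ or $\epsilon$. The bound has no concentrability coefficient and no additive estimation error, so it remains informative for arbitrarily small gains and for uncovered baselines.

BRACE also keeps ARMOR's safety guarantee over a known range of hyperparameters.

**Theorem 2 (Robust policy improvement).** *Under Assumption 1, for every $\alpha\ge\log(5d/\delta)$ and every $N$, we have $\Delta_{M^\star}(\hat\pi)\ge0$ with probability at least $1-\delta$.*

The proof of Theorem 1 has three steps.

1. A safe competitor yields one policy whose improvement is almost nonnegative on a whole neighborhood of $M^\star$.
2. Improvement is affine in each layer's transitions. A nonnegative function of this kind is nearly constant, in ratio, on a smaller neighborhood.
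3. More data place the version space in the smaller neighborhood, except along rare edges. We cut trajectories at those edges and show that (1) pays for each piece.

Theorem 1 is a statistical result. We have not optimized the degree of $K$, and we do not claim that (1) can be solved efficiently. Section 4.2 gives a polynomial-time learner for the large-sample limit.

## 4 The Best Safe Improvement

Proofs for this section are in Appendix B.

### 4.1 Are the two overheads necessary?

BRACE is safe on $\mathcal M[1]$, whereas the competitor is assessed on $\mathcal M[L]$. BRACE also receives more data. No algorithm can dispense with either overhead.

**Theorem 3 (Lower bounds).** *Let $\epsilon\le1/4$.*

*(i) Let $m\ge4/\epsilon$ be a power of two, and let $1\le L\le\sqrt m/(8\epsilon)$. There is a problem with $H=8$, $A=2$ and $S=6m+3$, and a sample size $n$, with the following property. Take any learner, using any number of samples, whose improvement is nonnegative with probability at least $7/8$ on each model of $\mathcal M[1]$. For some $M^\star\in\mathcal M[1]$ and some $n$-sample competitor, it violates (2) with probability greater than $1/2$.*

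*(ii) For every $L\ge1$ and $S\ge2$, there is a problem with $H=A=2$, and a sample size $n$, for which any learner that guarantees (2) with probability $7/8$ needs $N\ge(S-1)n/500$.*

Thus, for a fixed horizon, the order $\sqrt S/\epsilon$ of $L$ in Theorem 1 cannot be improved. The data overhead must grow at least linearly in $S$.

### 4.2 How large is the best safe improvement?

In the large-sample limit, all learners can be compared on equal terms. Here we drop Assumption 1 and allow any real mean rewards. A sequence of learners with outputs $\pi_N$ is *asymptotically safe* if $\mathbb P_M(\Delta_M(\pi_N)<-\epsilon)\to0$ for every model $M$ and every $\epsilon>0$.

Fix the true model $M$, and let $\mathcal C=\{z:\mu(z)>0\}$ be its covered pairs. Run $\sigma\in\Pi_s$ until the episode ends or it selects an uncovered pair. Let $q^\sigma(z)$ be the probability that $z$ occurs in this run, including as its last pair. Let $q_s^{\rm ref}$ be this vector for the baseline. Define
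$$g^\star(s)=\max_{\sigma\in\Pi_s}\Big\{\sum_{z\in\mathcal C}(q^\sigma-q_s^{\rm ref})(z)R_M(z)\ :\ q^\sigma(z)=q_s^{\rm ref}(z)\text{ for all }z\notin\mathcal C\Big\}.\tag{3}$$
This is a linear program in $q^\sigma$ that involves only covered pairs. Let
$$\Delta^\star(M)=g^\star(s_1)+\mathbb E_M^{\pi_{\rm ref}}\Big[\sum_h\mathbf 1\{(s_h,a_h)\notin\mathcal C\}\,g^\star(s_{h+1})\Big],\qquad g^\star(\bot)=0 .$$

**Theorem 4 (Exact limit).**

*(i) Every asymptotically safe sequence satisfies $\mathbb P_M(\Delta_M(\pi_N)\ge\Delta^\star(M)+\epsilon)\to0$ for all $M$ and all $\epsilon>0$.*

*(ii) One asymptotically safe learner satisfies $\Delta_M(\pi_N)\ge\Delta^\star(M)-O_{\mathbb P}(\log N/\sqrt N)$ for every $M$. It solves $S$ linear programs of polynomial size, and its policy stores a single state in memory.*

The optimal policy plays a solution of (3), and restarts with a new solution after every uncovered pair. The value $\Delta^\star(M)$ depends on uncovered transitions, so in general it cannot be estimated from the data. It can nevertheless be attained.

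### 4.3 Why does relative pessimism miss it?

ARMOR maximizes $\min_M\Delta_M(\pi)$ over Markov policies. Both the policy class and the objective can lose the improvement.

**Proposition 5.** *For each statement below, there is a problem with $M^\star\in\mathcal M[1]$ and $\Delta^\star(M^\star)=1$ on which it holds.*

*(i) Every learner that outputs Markov policies has expected improvement at most its degradation $\eta_1$.*

*(ii) Fix $b\in(0,1)$, and let the version space be all models of $\mathcal M[1]$ that agree with $M^\star$ on $\mathcal C$. Every history-dependent maximizer of $\min_M\Delta_M(\pi)$ has true improvement $b$. Rerunning relative pessimism from that maximizer does not increase it.*

**The fixed points can be ranked.** At $s_1$, the game (1) has the form in the Fixed-point Lemma of Xie et al. (2022), with offset $-\psi_M(s_1)$. So $\hat\pi$ is one of the many fixed points of relative pessimism over history-dependent policies. Theorem 1 singles it out: once the baseline is chosen and safety is required, no other choice of learning goal does substantially better, up to the stated overheads.

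This conclusion depends on the model class. In a class where the baseline is always the worst policy, every learner is safe, and none can match all guesses about uncovered actions. We leave open which structured classes admit a best safe learner.

# Appendix

## A Proofs for Section 3

### A.1 Technical Tools

A *path* $\omega=(s,a,\dots,s',a')$ has a last pair $z_\omega$ and traverses the edges between its consecutive pairs. We identify a policy with its weights $\pi(\omega)$, the products of its action probabilities along paths. Then $\Pi_s$ is a compact polytope and values are linear in $\pi$. Mixtures of policies, and policies with private randomness, belong to $\Pi_s$ (Kuhn, 1953).

Let $V^{\rm ref}_M$ and $Q_M^{\rm ref}$ be the baseline's value functions, and let $\mathrm{Adv}_M(s,a)=Q_M^{\rm ref}(s,a)-V_M^{\rm ref}(s)$. The performance difference lemma (Kakade and Langford, 2002) states that
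$$V_M^\pi(s)-V_M^{\rm ref}(s)=\sum_{\omega\text{ from }s}\pi(\omega)\prod_{(z,o)\in\omega}P_M(o|z)\cdot\mathrm{Adv}_M(z_\omega).\tag{4}$$

The next lemma is an elementary analogue of Harnack's inequality.

**Lemma 6.** *Let $f(x_1,\dots,x_m)$ be affine in each vector $x_i$ separately, and let $C_1,\dots,C_m$ be convex sets.*

*(a) Suppose $C_i=-C_i$ and $f\ge0$ on $\prod C_i$. If $x_i\in\theta_iC_i$ with $\theta_i\in(0,1]$, then $f(x)\le f(0)\prod(1+\theta_i)$.*

*(b) Suppose $|f|\le b$ on $\prod C_i$ and $x\in\prod C_i$. If $x_i'-x_i\in\gamma(C_i-C_i)$, then $|f(x')-f(x)|\le b((1+2\gamma)^m-1)$.*

*Proof.* For (a), write $0=\frac1{1+\theta_i}x_i+\frac{\theta_i}{1+\theta_i}(-x_i/\theta_i)$. Expand $f(0)$ in every block and drop all terms except the one containing $f(x)$. For (b), write $x_i'=x_i+\gamma a_i-\gamma a_i'$ with $a_i,a_i'\in C_i$ and expand. The term $f(x)$ has coefficient one, and the absolute values of the other coefficients sum to $(1+2\gamma)^m-1$. ∎

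**Lemma 7.** *Any vectors $v_1,\dots,v_m$ satisfy $\sum_i\|v_i\|_1\le2\sqrt{2m}\,\max_{T\subseteq[m]}\|\sum_{i\in T}v_i\|_1$.*

*Proof.* For independent uniform signs $\xi_i$, Khinchin's inequality gives $\|a\|_2\le\sqrt2\,\mathbb E|\sum\xi_ia_i|$ (Szarek, 1976). Combining it with Cauchy–Schwarz in each coordinate gives $\sum_i\|v_i\|_1\le\sqrt{2m}\,\mathbb E\|\sum\xi_iv_i\|_1$. A signed sum is a difference of two subset sums. ∎

### A.2 Guarantees about the Version Space

Write $p_e=P_{M^\star}(o|z)$ and $R_z=R_{M^\star}(z)$.

**Lemma 8.** *If $\alpha\ge\log(5d/\delta)$, the following holds with probability at least $1-\delta$. We have $M^\star\in\mathcal M_\alpha$, and every $M\in\mathcal M_\alpha$ satisfies, for all $e=(z,o)$,*
$$N\mu(z)\big(\sqrt{P_M(o|z)}-\sqrt{p_e}\big)^2\le24\alpha,\qquad N\mu(z)\big(R_M(z)-R_z\big)^2\le24\alpha.$$

*Proof.* A sample contains each pair at most once. Hence $N_z$ is binomial, and given $N_z$ the observations at $z$ are i.i.d.

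For a binomial $X$, each of the events $\pm(\sqrt X-\sqrt{\mathbb EX})>\sqrt\alpha$ has probability at most $\exp(-\alpha)$. This follows from the Chernoff bound and $\mathrm{kl}(q,p)\ge(\sqrt q-\sqrt p)^2$. Combine it with the Gaussian tail bound and a union bound. With probability at least $1-5d\exp(-\alpha)$, we have $M^\star\in\mathcal M_\alpha$ and $N\mu(z)\le2N_z+2\alpha$ for all $z$.

By the triangle inequality, $N_z$ times either squared difference in the statement is at most $8\alpha$. Each squared difference is also at most $4$. The resulting bound is $16\alpha+8\alpha$. ∎

**Lemma 9.** *Suppose $\mathcal M_\alpha\ne\emptyset$. For every state $s$:*

*(a) $g(s)\ge0$, and $V_M^{\rm ref}(s)\le B_M(s)\le V_M^{\hat\pi_s}(s)$ for all $M\in\mathcal M_\alpha$.*

*(b) For every $\pi\in\Pi_s$, some $M\in\mathcal M_\alpha$ has $V_M^\pi(s)\le B_M(s)$.*

*Proof.* The extrema in (1) are attained by compactness. Part (b) and the inequality $B_M(s)\le V_M^{\hat\pi_s}(s)$ restate (1). Consider the policy that takes one baseline step and then follows $\hat\pi_o$ from the outcome $o$. Its value is at least $\psi_M(s)$ for every $M\in\mathcal M_\alpha$, so $g(s)\ge0$. Backward induction now gives $B_M\ge V_M^{\rm ref}$. ∎

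### A.3 Guarantees about Safe Competitors

Fix the competitor of Theorem 1, and set
$$c=2500,\qquad\rho=\frac{cH\sqrt{SH}}\epsilon,\qquad L=4H\rho,\qquad\beta=\frac1{cdL},\qquad\epsilon_1=\frac\epsilon{36},\qquad\eta'=12\eta_L.$$
Thus $K=24\beta^{-10}$. Let $\lambda_z=n\mu(z)$. A pair is *heavy* if $\lambda_z\ge\beta^2$, and *light* otherwise. An edge $e=(z,o)$ is *frequent* if $z$ is heavy and $\lambda_zp_e\ge\beta^6$, and *rare* otherwise. Let $\mathcal F_z$ be the set of frequent edges out of $z$.

For light $z$, put $\rho_z=\rho$. For heavy $z$ and $e\in\mathcal F_z$, put
$$\rho_z=\frac\beta{\sqrt{\lambda_z}}\le1,\qquad u_z=\frac{\beta^3}{\lambda_z}=\beta\rho_z^2,\qquad\tau_e=\frac{\beta^4}{\sqrt{\lambda_zp_e}}\le\beta.$$
We use three sets of perturbations:

- $\mathsf R$ consists of the vectors $r$ with $|r_z|\le\rho_z$.
- $\mathsf T$ consists of the vectors $t$ with $|t_e|\le\tau_e$ on frequent edges, $t_e=0$ on rare edges, and $\sum_{e\in\mathcal F_z}p_et_e=0$ for each $z$.
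- $\mathsf K$ consists of the vectors $k$ with $k_e\in[1-u_z,1]$ on frequent edges and $k_e\in[0,1]$ on rare edges.

Let $M(t,r)$ have transition probabilities $p_e(1+t_e)$ and rewards $R_z+r_z$.

**Lemma 10.** *There is a policy $\bar\pi$ with $\Delta_{M^\star}(\bar\pi)\ge\Delta^\dagger$ such that the polynomial*
$$\phi(t,r,k)=\eta'+\sum_{\omega\text{ from }s_1}\bar\pi(\omega)\prod_{e\in\omega}k_ep_e(1+t_e)\cdot\mathrm{Adv}_{M(t,r)}(z_\omega)$$
*is nonnegative on $\mathsf T\times\mathsf R\times\mathsf K$.*

*Proof.* **A test model.** Given $(t,r,k)$, modify $M(t,r)$ as follows. Redirect a fraction $1-k_e$ of the probability of each edge to $\bot$, and add
$$\sum_{e=(z,o)}(1-k_e)p_e(1+t_e)V^{\rm ref}_{M(t,r)}(o)$$
to the reward at $z$. Call the result $M'$. By backward induction, $Q^{\rm ref}$ is unchanged. So (4) gives $\phi(t,r,k)=\eta'+\Delta_{M'}(\bar\pi)$, whatever $\bar\pi$ is.

Since $|V^{\rm ref}_{M(t,r)}|\le H(1+\rho)\le L/2$, we have $M'\in\mathcal M[L]$. At a heavy pair, the redirected mass is at most $u_z+S\beta^6/\lambda_z\le2u_z$. Hence $|R_{M'}(z)-R_z|\le\rho_z+u_zL\le2\rho_z$ there.

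**A uniform change of measure.** In this proof, counts refer to the competitor's $n$ samples from $M^\star$. Let $Z_z$ be the sum of the reward noise at $z$, and define
$$Y=\sum_{z\text{ heavy}}\Big[2u_zN_z+2\rho_z|Z_z|+2\rho_z^2N_z+\sum_{e\in\mathcal F_z}\big(\tau_e|N_e-N_zp_e|+\tau_e^2N_e\big)\Big].$$
We have $\mathbb E|Z_z|\le\sqrt{\lambda_z}$ and $\mathbb E|N_e-N_zp_e|\le\sqrt{\lambda_zp_e}$, so $\mathbb EY\le8d\beta$. The expected number of rare edges in the data is at most $d\beta^2$. Let $E$ be the event that $Y\le1$ and no rare edge occurs. Then $\mathbb P(E)\ge1-9d\beta\ge3/4$.

On $E$, no light pair occurs. Each occurrence of a frequent edge contributes at least
$$\log\big((1-u_z)(1+t_e)\big)\ge-2u_z+t_e-t_e^2$$
to the log-likelihood ratio of $M'$ to $M^\star$. Moreover, $\sum_{\mathcal F_z}N_et_e=\sum_{\mathcal F_z}(N_e-N_zp_e)t_e$. The rewards at $z$ contribute at least $-2\rho_z|Z_z|-2\rho_z^2N_z$, and the logging rule cancels. So on $E$ the likelihood ratio is at least $\exp(-Y)\ge1/3$, simultaneously for all test models.

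**Averaging.** The event $E'=E\cap\{\Delta_{M^\star}(\pi^\dagger)\ge\Delta^\dagger\}$ has probability at least $1/4$. Let $\bar\pi=\mathbb E_{M^\star}[\pi^\dagger\mid E']$. By linearity, $\Delta_{M^\star}(\bar\pi)\ge\Delta^\dagger$ and
$$-\Delta_{M'}(\bar\pi)\le4\,\mathbb E_{M^\star}\big[\mathbf 1_E\max\{0,-\Delta_{M'}(\pi^\dagger)\}\big]\le12\eta_L.\qquad∎$$

**An upper bound on $\phi$.** Let
$$F=\max_{k\in\mathsf K}\phi(0,0,k)=\phi(0,0,k^\circ).$$
Taking $k\equiv1$ shows that $F\ge\Delta^\dagger+\eta'$.

The polynomial $\phi$ is affine in $r$, in each layer of $k$, and in each layer of $t$. For the last claim, note that the product along a path involves only layers before that of $z_\omega$, while the advantage involves only the remaining layers. Lemma 6(a) and $2(1+1/H)^H\le6$ give
$$0\le\phi\le6F\quad\text{on }(\mathsf T/H)\times\mathsf R\times\mathsf K.\tag{5}$$

Let $\pi^\circ$ follow $\bar\pi$, except that after traversing $e$ it switches permanently to the baseline with probability $1-k^\circ_e$. An action taken after the switch has mean advantage zero. Hence, for any edge multipliers $\kappa$, with $\kappa k^\circ$ the coordinatewise product,
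$$\sum_\omega\pi^\circ(\omega)\prod_{e\in\omega}\kappa_ep_e(1+t_e)\cdot\mathrm{Adv}_{M(t,r)}(z_\omega)=\phi(t,r,\kappa k^\circ)-\eta'.\tag{6}$$

**Cutting at rare edges.** A trajectory *restarts* at $s_1$ and at every state it enters through a rare edge. Let $x_s$ and $y_s$ be the probabilities of a restart at $s$ in $M^\star$, under $\pi^\circ$ and $\pi_{\rm ref}$ respectively.

If $x_s>0$, let $\sigma_s\in\Pi_s$ be the continuation of $\pi^\circ$, averaged over the histories that restart at $s$ with their conditional probabilities in $M^\star$. Otherwise let $\sigma_s=\pi_{\rm ref}$. Let $\Omega_s$ be the set of paths from $s$ that use only frequent edges, and put
$$D_s(t,r,\kappa)=\sum_{\omega\in\Omega_s}\sigma_s(\omega)\prod_{e\in\omega}\kappa_ep_e(1+t_e)\cdot\mathrm{Adv}_{M(t,r)}(z_\omega).$$
Splitting each path in (6) at its last restart gives
$$F-\eta'=\sum_sx_sD_s(0,0,1).\tag{7}$$

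Set $\gamma=14SH\beta$ and $\gamma'=2H/\rho$. Call $(t,r,\kappa)$ *small* if $t\in(\gamma/H)\mathsf T$, $r\in\gamma'\mathsf R$, and $|\kappa_e-1|\le\gamma u_z$ on frequent edges. The next lemma allows a different perturbation for each piece, because BRACE faces a different adversary at each state.

**Lemma 11.** *For any small triples $(t^s,r^s,\kappa^s)$, one for each state,*
$$\sum_sx_s\big|D_s(t^s,r^s,\kappa^s)-D_s(0,0,1)\big|\le\epsilon_1F.$$

*Proof.* Fix a layer $h$ and a nonempty set $T\subseteq\mathcal S_h$. For $s\in T$, the function $D_s$ does not depend on earlier layers, so we may take $t=0$ and $\kappa=1$ there.

Extend $\kappa$ to rare edges in two ways. The extension $\kappa^1$ is $0$ on rare edges out of layers $h,\dots,H$ and $1$ on the other rare edges. The extension $\kappa^0$ is the same, except that it is also $0$ on rare edges into $T$. For $h\ge2$, (6) gives
$$\sum_{s\in T}x_sD_s(t,r,\kappa)=\phi(t,r,\kappa^1k^\circ)-\phi(t,r,\kappa^0k^\circ).\tag{8}$$
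Indeed, the paths that survive the subtraction enter $T$ through a rare edge and use only frequent edges afterward. For $h=1$, (8) holds with the last term replaced by the constant $\eta'$.

*Transitions.* Take $T=\{s\}$ and fix $r=r^s$. Apply Lemma 6(b) to each term of (8), using (5). There are $2H$ blocks, and the base point has $t=0$ and $\kappa=1$ on frequent edges. Since $4H\gamma\le1$,
$$x_s|D_s(t^s,r^s,\kappa^s)-D_s(0,r^s,1)|\le12F\big((1+2\gamma)^{2H}-1\big)\le96H\gamma F.$$
The sum over all states is at most $1344S^2H^2\beta F\le\epsilon F/c$.

*Rewards.* Write $x_s(D_s(0,r,1)-D_s(0,0,1))=\sum_zv_s(z)\,r_z/\rho_z$. Maximizing over $r\in\mathsf R$ and using (5) and (8) gives $\|\sum_{s\in T}v_s\|_1\le12F$ for every $T\subseteq\mathcal S_h$. Apply Lemma 7 in each layer. Since $\sum_h\sqrt{|\mathcal S_h|}\le\sqrt{SH}$, we get $\sum_s\|v_s\|_1\le34\sqrt{SH}\,F$. Therefore
$$\sum_sx_s|D_s(0,r^s,1)-D_s(0,0,1)|\le34\sqrt{SH}\,\gamma'F=68\epsilon F/c.$$
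The two bounds sum to $69\epsilon F/c\le\epsilon_1F$. ∎

### A.4 Proof of Main Theorems

We work on the event of Lemma 8. Let
$$\Phi=B_{M^\star}(s_1)-V^{\rm ref}_{M^\star}(s_1)=\mathbb E^{\pi_{\rm ref}}_{M^\star}\Big[\sum_hg(s_h)\Big].$$

**Proof of Theorem 2.** Lemma 9(a) gives $\Delta_{M^\star}(\hat\pi)\ge\Phi\ge0$. ∎

**Proof of Theorem 1.** It suffices to bound $\Phi$ from below. Let $G_M(s)$ be the expected sum of $g$ that the baseline collects in $M$, starting at $s$, before it crosses a rare edge. Write $G=G_{M^\star}$. Then
$$\Phi=\sum_sy_sG(s),\qquad 0\le G\le B_{M^\star}-V^{\rm ref}_{M^\star}\le2H.$$

*Step 1: the certificates pay for each piece in some plausible model.* Fix $s$. Consider the policy that follows $\sigma_s$ until it crosses a rare edge $(z,o)$ and then follows $\hat\pi_o$. Let $M\in\mathcal M_\alpha$ be the model that Lemma 9(b) gives for this policy, and let $p'_e$ be its transition probabilities.

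Let $\widetilde M$ be obtained from $M$ by making each rare edge $(z,o)$ end the episode with an extra payment $B_M(o)$. Let $W$ and $Q$ be the baseline's value functions in $\widetilde M$. Comparing Bellman equations gives $W=B_M-G_M$. By Lemma 9,
$$V^{\sigma_s}_{\widetilde M}(s)\le B_M(s),\qquad\text{so}\qquad V^{\sigma_s}_{\widetilde M}(s)-W(s)\le G_M(s).\tag{9}$$
In layer $h$, Lemma 9(a) gives $|B_M|\le H-h+1$. By induction, the same bound holds for $|W|$ and $|Q|$.

For heavy $z$ and $e\in\mathcal F_z$, define
$$\kappa_e=\frac{\sum_{f\in\mathcal F_z}p'_f}{\sum_{f\in\mathcal F_z}p_f},\qquad1+t_e=\frac{p'_e}{\kappa_ep_e}.$$
Step 2 shows that both sums are positive. Set $t_e=0$ on rare edges, and for every $z$ define
$$r_z=Q(z)-R_z-\sum_{e=(z,o)}p_e(1+t_e)W(o).$$
Then $\sum_{\mathcal F_z}p_et_e=0$, and backward induction gives $Q^{\rm ref}_{M(t,r)}=Q$. Applying (4) in $\widetilde M$ turns (9) into
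$$D_s(t,r,\kappa)\le G_M(s).\tag{10}$$

*Step 2: this triple is small.* Since $N\ge24\alpha n\beta^{-10}$, Lemma 8 gives
$$\sqrt{\lambda_z}\,\big|\sqrt{p_e'}-\sqrt{p_e}\big|\le\beta^5,\qquad\sqrt{\lambda_z}\,|R_M(z)-R_z|\le\beta^5.$$
Let $z$ be heavy. A rare edge out of $z$ has $\lambda_zp'_e\le(\beta^3+\beta^5)^2\le2\beta^6$. So the rare edges out of $z$ have total probability at most
$$w_z=2S\beta^6/\lambda_z\le1/2$$
in both $M$ and $M^\star$. For $e\in\mathcal F_z$ we have $\tau_e\ge\beta^5/\lambda_z$, and therefore
$$|\kappa_e-1|\le2w_z\le\min\{\gamma u_z,\ 4S\beta\tau_e\}.$$
Also $|\sqrt{p_e'/p_e}-1|\le\beta\tau_e$, so
$$|p_e'/p_e-1|\le3\beta\tau_e\le3\beta^2.\tag{11}$$
Since $\kappa_e\ge1/2$, it follows that $|t_e|\le2(3+4S)\beta\tau_e\le(\gamma/H)\tau_e$.

For the rewards, expanding $Q(z)$ gives
$$r_z=R_M(z)-R_z+\sum_{e\in\mathcal F_z}(\kappa_e-1)p_e(1+t_e)W(o)+\sum_{e=(z,o)\text{ rare}}\big(p_e'B_M(o)-p_eW(o)\big).$$
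At a heavy pair, this yields $|r_z|\le\beta^4\rho_z+3Hw_z\le7SH\beta^4\rho_z\le\gamma'\rho_z$. At a light pair, the definition of $r_z$ gives $|r_z|\le2H=\gamma'\rho_z$. Thus the triple is small.

Finally, $G_M$ involves only frequent edges, and $g\ge0$. By (11),
$$G_M(s)\le(1+3\beta^2)^HG(s)\le(1+\epsilon_1)G(s).\tag{12}$$

*Step 3: summing the pieces.* Combine (7), Lemma 11, (10) and (12) to get
$$F-\eta'\le\epsilon_1F+(1+\epsilon_1)\sum_sx_sG(s).$$
It remains to replace $x_s$ by $y_s$. Let $r^G_z=\sum_{e=(z,o)\text{ rare}}p_eG(o)$. This is at most $2H$ at light pairs and at most $2Hw_z$ at heavy pairs, so $r^G\in\gamma'\mathsf R$.

Adding $r^G$ to the rewards pays $G(s)$, in expectation, for each restart at $s\ne s_1$. Also $x_{s_1}=y_{s_1}=1$. By (4), (6), (5) and affinity in $r$,
$$\sum_s(x_s-y_s)G(s)=\phi(0,r^G,k^\circ)-\phi(0,0,k^\circ)\le6\gamma'F\le\epsilon_1F.$$
Hence $F-\eta'\le3\epsilon_1F+(1+\epsilon_1)\Phi$. Using $F\ge\Delta^\dagger+\eta'$, we conclude that
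$$\Phi\ge\frac{(1-3\epsilon_1)\Delta^\dagger-3\epsilon_1\eta'}{1+\epsilon_1}\ge(1-\epsilon)\Delta^\dagger-\epsilon\eta_L.\qquad∎$$

## B Proofs for Section 4

In the constructions below, the actions are $0$ and $1$. Unless stated otherwise, rewards are zero, both actions have the same effect, and the baseline plays $0$. The data are single transitions drawn uniformly from the covered pairs, except in Theorem 3(ii).

**Proof of Theorem 3(i).** Take $m$ orthogonal vectors $\chi_1,\dots,\chi_m\in\{\pm1\}^{2m}$, each summing to zero, from the rows of a Sylvester–Hadamard matrix. Let $b=2Lm^{-5/2}\le1$.

*The problem.* Layers 2, 4 and 6 each contain $m$ *gates*. Layers 1, 3 and 5 each contain one state, which leads to a uniformly random gate. At $s_1$, action $1$ pays $b$.

Layer 7 contains $v_1,\dots,v_m$, and layer 8 contains $w_1,\dots,w_{2m}$. At $v_i$, action $0$ leads uniformly to $\{w_l:\chi_{il}=-1\}$. Action $1$ pays $1$ and leads uniformly to $\{w_l:\chi_{il}=1\}$.

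The gates and the $w_l$ are uncovered, and all other pairs are covered. Call a model *nominal* if it agrees with this description on the covered pairs. All nominal models give the same data law. A gate is *closed* if it ends the episode. It is *open* if it leads to the next single state or, for gate $i$ of layer 6, to $v_i$.

*The competitors.* For $j=(j_1,j_2)\in[m]^2$, let $\pi_j$ play $1$ at $s_1$. It also plays $1$ at $v_i$ if the three gates visited were $j_1,j_2,i$. Otherwise it plays $0$.

In a nominal model of $\mathcal M[L]$, each such history has probability at most $m^{-3}$. Let $R_l$ be the reward of action $0$ at $w_l$. The advantage of action $1$ at $v_i$ is $1+\langle\chi_i,R\rangle/m$. By orthogonality,
$$\sum_i|\langle\chi_i,R\rangle|\le\sqrt m\,\sqrt{2m}\,\|R\|_2\le2Lm^{3/2}.$$
So the improvement of $\pi_j$ is at least $b-2Lm^{-5/2}=0$.

Competitor $j$ outputs $\pi_j$ if every covered pair is observed and all empirical means and transition frequencies are within $n^{-1/4}$ of their nominal values. Otherwise it outputs the baseline. With probability tending to one, uniformly over $\mathcal M[L]$, these estimates are within $n^{-1/4}$ of the truth. Since improvement is Lipschitz in the model, $\eta_L\to0$. Fix $n$ so large that $\eta_L<m^{-2}/10$ and nominal models pass the test with probability at least $1/2$.

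Let $M_j$ be the nominal model whose open gates are $j_1$ in layer 2, $j_2$ in layer 4, and all gates in layer 6. Its other gates are closed, and its uncovered rewards are zero. Competitor $j$ achieves $\Delta^\dagger=b+m^{-2}$ on $M_j$.

*Any safe learner.* Let $\theta_{j,i}$ be the probability that its output plays $1$ at $v_i$, given the state sequence through gates $j_1,j_2,i$. This number is the same in all the models used below, because their transitions before layer 7 do not depend on actions.

Consider the nominal model in which all gates of layers 2 and 4 are open, gate $i$ of layer 6 is open, the others are closed, and $w_l$ pays $-\chi_{il}$. The improvement there is at most $b-m^{-3}\sum_j\theta_{j,i}$. Safety gives
$$\mathbb E\Big[m^{-2}\sum_j\theta_{j,i}\Big]\le\frac18+mb\le\frac3{16}.$$
Averaging over $i$, some $j$ has $\mathbb E[m^{-1}\sum_i\theta_{j,i}]\le3/16$. By Markov's inequality, this average is below $2/5$ with probability greater than $1/2$.

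On that event, the improvement on $M_j$ is less than $\Delta^\dagger-\frac35m^{-2}$. Since $\epsilon\Delta^\dagger\le\frac12m^{-2}$ and $\eta_L<\frac1{10}m^{-2}$, inequality (2) fails. ∎

**Proof of Theorem 3(ii).** We use Assouad's hypercube argument. Let $m=S-1$ and $\tau=10/\sqrt n$, with $n$ large. The baseline is uniform, and the data are its episodes. For $v\in\{0,1\}^m$, the model $M_v$ moves from $s_1$ to a uniform state $i\in[m]$. There, action $v_i$ pays $\tau$ and the other action pays $-\tau$. Let $\pi_v$ follow the baseline at $s_1$ and play $v_i$ at $i$.

For an episode, let $X$ be the second reward if the second action agrees with $\pi_v$, and its negative otherwise. Let $X=0$ if the episode ends early. In every model, $\mathbb EX=\Delta_M(\pi_v)$. Competitor $v$ outputs $\pi_v$ if the sample mean of $X$ is at least $\tau/2$ and that of $X^2$ is at most $3$. Otherwise it outputs the baseline. For large $n$, it achieves $\Delta^\dagger=\tau$ on $M_v$ with probability at least $1/2$.

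Suppose $M\in\mathcal M[L]$ has $\Delta_M(\pi_v)=-D<0$. If $\mathbb EX^2\le4$, Chebyshev's inequality bounds the expected loss by
$$\frac{4D}{n(\tau/2+D)^2}\le\frac2{n\tau}=\frac\tau{50}.$$
If $\mathbb EX^2>4$, Chebyshev's inequality for $X^2$ bounds it by $O(L^5/n)$. So $\eta_L\le\tau/50$ for large $n$.

Improvement on $M_v$ is always at least $-\tau$. A learner that satisfies (2) with probability $7/8$ therefore has expected improvement at least $\frac78(0.7\tau)-\frac18\tau>0.48\tau$ on every $M_v$.

On the other hand, this improvement equals $\frac\tau m\sum_i(2\Pr(\text{play }v_i\mid i)-1)$. Flipping one coordinate of $v$ changes the data law by KL divergence $2N\tau^2/m$. By Pinsker's inequality, the expected improvement averaged over $v$ is at most $\tau\sqrt{N\tau^2/m}$. Hence $N\ge0.48^2mn/100\ge mn/500$. ∎

**Proof of Theorem 4(i).** Call $M'$ *equivalent* to $M$ if the two agree on $\mathcal C$. Equivalent models give the same data law. We first show that if $\Delta_{M'}(\pi)\ge0$ for all equivalent $M'$, then $\Delta_M(\pi)\le\Delta^\star(M)$.

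Uncovered rewards range over all real numbers. So in every equivalent model, $\pi$ and $\pi_{\rm ref}$ must visit each uncovered pair with the same probability.

Define restarts, $x_s$, $y_s$ and $\sigma_s$ for $\pi$ in $M$ as in Appendix A.3, now calling an edge rare when it leaves an uncovered pair. Equality of the visit probabilities gives $x_s=y_s$.

Fix $s\in\mathcal S_h$ with $x_s>0$. Let $M^1$ be $M$ with all uncovered pairs in layers $h,\dots,H$ made terminal. For $h\ge2$, let $M^0$ be $M^1$ with all transitions from uncovered pairs into $s$ redirected to $\bot$. Both are equivalent to $M$. Subtract the visit probabilities in $M^0$ from those in $M^1$, or use $M^1$ alone if $h=1$. This gives
$$x_sq^{\sigma_s}(z)=y_sq_s^{\rm ref}(z)\qquad(z\notin\mathcal C).$$
So $\sigma_s$ is feasible in (3). Splitting trajectories at restarts,
$$\Delta_M(\pi)=\sum_sy_s\sum_z(q^{\sigma_s}-q_s^{\rm ref})(z)R_M(z)\le\sum_sy_sg^\star(s)=\Delta^\star(M).$$

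It follows that the compact set $\{\pi:\Delta_M(\pi)\ge\Delta^\star(M)+\epsilon\}$ is covered by the open sets $\{\pi:\Delta_{M'}(\pi)<-1/j\}$, over equivalent $M'$ and integers $j\ge1$. Take a finite subcover. An asymptotically safe output lies in each of its members with probability tending to zero under the corresponding $M'$, and hence under $M$. ∎

**Proof of Theorem 4(ii).** For $\sigma\in\Pi_s$, define
$$f_s(\sigma)=\sum_{z\in\mathcal C}(q^\sigma-q_s^{\rm ref})(z)R_M(z)-\lceil\log N\rceil\sum_{z\notin\mathcal C}|q^\sigma-q_s^{\rm ref}|(z).$$
Define $\hat f_s$ in the same way from the observed pairs and the empirical model. The vectors $q^\sigma$ are exactly the nonnegative solutions of
$$\sum_aq(s',a)=\mathbf 1\{s'=s\}+\sum_{z\in\mathcal C}q(z)P_M(s'|z)\qquad\text{for all }s',$$
and each is realized by a Markov policy. The same holds for the empirical model. So one linear program gives a Markov maximizer $\hat\sigma_s$ of $\hat f_s$.

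The output policy begins with $\hat\sigma_{s_1}$. Whenever an unobserved pair leads to a state $s$, it switches to $\hat\sigma_s$.

With probability tending to one, the observed pairs are exactly $\mathcal C$. Their estimates have error $O_{\mathbb P}(N^{-1/2})$, and $q^\sigma$ is Lipschitz in the transitions, uniformly in $\sigma$. Thus
$$\zeta_N:=\sup_{s,\sigma}|\hat f_s(\sigma)-f_s(\sigma)|=O_{\mathbb P}(\log N/\sqrt N).$$
Comparing with a solution of (3) gives $f_s(\hat\sigma_s)\ge g^\star(s)-2\zeta_N$.

With $B(\bot)=0$, define by backward recursion
$$U(z)=R_M(z)+\sum_oP_M(o|z)B(o),$$
$$B(s)=g^\star(s)+\sum_{z\in\mathcal C}q_s^{\rm ref}(z)R_M(z)+\sum_{z\notin\mathcal C}q_s^{\rm ref}(z)U(z).$$
Then $B(s_1)=J_M(\pi_{\rm ref})+\Delta^\star(M)$. Once $\log N\ge\max_z|U(z)|$,
$$\sum_{z\in\mathcal C}q^{\hat\sigma_s}(z)R_M(z)+\sum_{z\notin\mathcal C}q^{\hat\sigma_s}(z)U(z)\ \ge\ B(s)-g^\star(s)+f_s(\hat\sigma_s)\ \ge\ B(s)-2\zeta_N.$$
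Backward induction over restart states gives $J_M(\pi_N)\ge B(s_1)-2H\zeta_N$. Since $\Delta^\star(M)\ge0$ for every $M$, the learner is also asymptotically safe. ∎

**Proof of Proposition 5(i).** The layers are $\{s_1\}$, $\{u_0,u_+,u_-\}$, $\{v_+,v_-\}$ and $\{w_+,w_-\}$. Only the two middle layers are covered. State $u_0$ leads uniformly to $v_+$ or $v_-$, and $u_\pm$ leads to $v_\pm$. At $v_\pm$, action $0$ leads to $w_\pm$, while action $1$ pays $1$ and leads to $w_\mp$. In $M^\star$, state $s_1$ leads to $u_0$. Hence $\Delta^\star(M^\star)=g^\star(u_0)=1$.

A Markov policy that plays $1$ at $v_\pm$ with probability $\theta_\pm$ gains $(\theta_++\theta_-)/2$ on $M^\star$. It loses $\theta_\pm$ in the equivalent model where $s_1$ leads to $u_\pm$, state $w_\pm$ pays $1$, and state $w_\mp$ pays $-1$. So $\mathbb E\theta_\pm\le\eta_1$. ∎

**Proof of Proposition 5(ii).** The layers are $\{s_1\}$, $\{u,u'\}$ and $\{v\}$, and only $u$ is uncovered. At $s_1$, action $0$ leads to $u$, while action $1$ pays $1$ and leads to $u'$. State $u'$ pays $b$ and ends the episode. At $v$, action $1$ pays $1$. In $M^\star$, state $u$ pays $1$ and leads to $v$. Hence $\Delta^\star(M^\star)=g^\star(v)=1$.

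A policy that plays $1$ at $s_1$ with probability $\theta$ gains $\theta b$ in the model where $u$ pays $1$ and ends the episode. With $\theta=1$, it gains at least $b$ in every model of the version space. So every maximizer has $\theta=1$ and gains exactly $b$ on $M^\star$.

In the model where $u$ pays $1$ and ends the episode, any policy with $\theta<1$ is strictly worse than such a maximizer. Every rerun therefore keeps $\theta=1$. ∎
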